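# The Telephone Game Problem: Identifiability Results for Deep Latent Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the hidden layers of a deep stochastic network are determined by the conditional law of its output given its input. The network consists of an arbitrary encoder, any number of nonparametric residual layers separated by Gaussian noise, and an arbitrary injective decoder. Without noise, neither the layers nor their number can be recovered. With isotropic noise and a sufficiently rich set of inputs, we show that the width, the depth, the noise levels and every layer are identifiable. The only ambiguities are affine changes of hidden coordinates and the insertion of affine layers. The same classification holds for arbitrary unknown covariances when the residuals have a limit in every direction, as RMS-normalized blocks do. Both classifications hold in every dimension and for every network in the class, with no genericity assumption. The layers need not be invertible or differentiable.

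## 1 INTRODUCTION

Let an output $y$ be generated from a context $x$ by

$$z_1=e(x)+n_1, \tag{1}$$
$$z_{l+1}=f_l(z_l)+n_{l+1},\qquad l=1,\dots,L-1, \tag{2}$$
$$y=g(z_L), \tag{3}$$

where $z_l\in\mathbb R^D$ and the noises $n_l\sim N(0,\Sigma_l)$ are independent. We are given the law of $y$ for each $x$. From it we wish to recover the width $D$, the depth $L$, the covariances $\Sigma_l$ and the maps $e$, $f_l$ and $g$.

Equations 1–3 are a conditional form of the deep latent Gaussian model [17]. They also describe residual networks with noisy activations, diffusion samplers [9], and causal chains with unmeasured mediators [1]. In these applications the intermediate variables are often given a meaning, such as levels of abstraction or stages of a mechanism. Data can support such a reading only if two networks that fit equally well must have the same hidden layers.

For $L=1$ this question is answered by the theory of nonlinear ICA with auxiliary variables [11, 13]. For nonlinear hierarchies, the closest result [15] requires two pure children for each latent variable, and requires every latent variable to be a function of the observations. A noisy chain violates both conditions. To our knowledge, it has remained open whether its layers, or even their number, are identifiable.

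The game of telephone gives a picture of the problem. A message passes along a line of players, each of whom mishears it slightly and then rephrases it. We know the messages that enter and hear those that leave, in an unknown code. Can we count the players and say what each of them does?

Our main contribution is an exact answer for two broad nonparametric classes of residual networks. Two networks have the same conditional law if and only if, once affine layers are removed, they differ by an affine change of coordinates in each hidden layer.

Section 2 recalls the case of one layer. Section 3 states the results, Section 4 compares them with earlier work, and Section 5 discusses their limits. The proofs are in the appendix.

## 2 LIKELIHOOD RATIOS WITH ONE STOCHASTIC LAYER

Both the context and the noise are needed. With a single context, the law of $z_L$ is an injective image of a Gaussian [10], so one layer always suffices. Without noise, only the composition of all the maps is observed.

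The decoder can be eliminated by comparing two contexts, because an injective map cancels from a ratio of densities. This device underlies the contrastive proofs of Hyvärinen et al. [11] and Gresele et al. [7], and we use it throughout.

Write $|u|_\Sigma^2=u\cdot\Sigma^{-1}u$. For $L=1$,

$$\log\frac{dP(\cdot\mid x)}{dP(\cdot\mid x')}(y)=(e(x)-e(x'))\cdot\Sigma_1^{-1}g^{-1}(y)+\text{const}.$$

This identifies $g^{-1}$ up to an affine map [13]. The Rényi divergence

$$\mathsf D_\alpha(P\|P')=\frac1{\alpha-1}\log\int\Big(\frac{dP}{dP'}\Big)^{\alpha}dP'$$

between the two conditional laws is $\frac\alpha2|e(x)-e(x')|^2_{\Sigma_1}$.

For $L\ge2$, the conditional law of $z_L$ is in general neither factorial nor a finite-dimensional exponential family, and these arguments no longer apply. We will show that the log-ratio is still linear to leading order in the tails. This is enough to remove the layers one at a time.

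## 3 IDENTIFIABILITY WITH MANY STOCHASTIC LAYERS

A *network* is a model of the form 1–3 with the following properties.

- The encoder $e$ is any map from a set $\mathcal X$ to $\mathbb R^D$.
- The decoder $g$ is any injective Borel map into a standard Borel space.
- Each $\Sigma_l$ is positive definite.
- Each layer has the form
$$f_l(z)=A_lz+r_l(z), \tag{4}$$
where $A_l$ is invertible and the *residual* $r_l$ is continuous with $r_l(z)=o(|z|)$ as $|z|\to\infty$.

On a compact set, a layer can thus be any continuous map.

**Definition 1 (Equivalence).** Networks $\mathcal N$ and $\tilde{\mathcal N}$ are *equivalent* if $D=\tilde D$, $L=\tilde L$, and there are invertible affine maps $T_lz=B_lz+b_l$ such that

$$\tilde e=T_1\circ e,\qquad \tilde f_l\circ T_l=T_{l+1}\circ f_l,\qquad \tilde\Sigma_l=B_l\Sigma_lB_l^\top,\qquad \tilde g\circ T_L=g\ \text{ a.e.}$$

In that case $(\tilde z_1,\dots,\tilde z_L,\tilde y)$ has the law of $(T_1z_1,\dots,T_Lz_L,y)$ for every context.

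There is one more evident ambiguity. An affine layer $f_l$ can be composed with the preceding map, and the two adjacent noises merged into one of covariance $A_l\Sigma_lA_l^\top+\Sigma_{l+1}$. A network is *reduced* if no $f_l$ is affine. Every network can be reduced without changing its conditional law.

Taking $T_l=A_{L-1}\cdots A_l$ and $T_L=I$ shows that every network is equivalent to one in *normal form*, meaning that all $A_l=I$. In normal form we write

$$S_l=\Sigma_1+\dots+\Sigma_l,\qquad S=S_L.$$

Our results come in three stages.

I. The encoder and the width are identifiable with no further assumption on the layers (Section 3.1).

II. With isotropic noise, the whole network is identifiable (Section 3.2).

III. With arbitrary covariances, the whole network is identifiable under conditions on the residuals at infinity (Section 3.3).

### 3.1 THE ENCODER

Divergences of high order do not see the residuals.

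**Theorem 2.** *For every network in normal form and all contexts $x,x'$,*

$$\lim_{\alpha\to\infty}\frac2\alpha\,\mathsf D_\alpha\big(P(\cdot\mid x)\,\|\,P(\cdot\mid x')\big)=|e(x)-e(x')|_S^2. \tag{5}$$

*Suppose that two networks in normal form have the same conditional law, and that neither encoder has its range in an affine hyperplane. Then $D=\tilde D$, and there are an invertible matrix $B$ and a vector $b$ with $\tilde e=Be+b$ and $\tilde S=BSB^\top$.*

Appendix B gives the proof. The two depths may differ, and $D+1$ contexts suffice. The encoder is therefore recoverable through an unknown number of unknown, noisy, non-invertible layers.

### 3.2 ISOTROPIC NOISE

Call a network *isotropic* if each $\Sigma_{l+1}$ is a scalar multiple of $A_l\Sigma_lA_l^\top$. In normal form this says that every $\Sigma_l$ is a multiple of $S$. The basic example is $A_l=a_lI$ and $\Sigma_l=\sigma_l^2I$, with unknown $a_l\ne0$ and $\sigma_l>0$.

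**Theorem 3.** *Two reduced isotropic networks with rich contexts (defined below) have the same conditional law if and only if they are equivalent.*

Appendix C gives the proof.

**Definition 4 (Rich Contexts).** A network has *rich contexts* if the only real-analytic function on $\mathbb R^D$ that vanishes on $e(\mathcal X)$ is zero.

It is enough that the closure of $e(\mathcal X)$ have positive Lebesgue measure. The contexts may thus be countable, and their encodings may lie in an arbitrarily small ball.

The proof alternates two steps. Theorem 2 finds the coordinates in which the first noise is added. We then deconvolve that noise, whose size is determined because removing any more would force the next layer to be affine. What remains is a shorter network with encoder $f_1$.

Suppose both networks are written with $A_l=I$ and scalar covariances. Then the $B_l$ all equal one multiple of an orthogonal matrix. In particular, the noise schedule is identified up to a common scale.

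#### 3.2.1 Exact Distillation of Diffusion Samplers

A stochastic step of a diffusion sampler [9] has the form $z\mapsto az+b\,\hat x(z)+\sigma n$, where $\hat x$ is a denoiser. A continuous denoiser satisfies Equation 4 whenever it is bounded. This is so if it is clipped, or if it is the posterior mean for bounded data. Take the starting point as the context.

**Corollary 5.** *Consider $L$ such steps, with $a\neq0$ and $\sigma>0$ at each step, bounded continuous denoisers, and non-affine means. No isotropic network with rich contexts and depth less than $L$ has the same end-to-end kernel, whatever its encoder and decoder.*

Indeed, the mean of the first step is onto (see Lemma 13), so the sampler has rich contexts. Reducing the competitor preserves isotropy and richness and does not increase its depth. Theorem 3 then applies.

### 3.3 ARBITRARY COVARIANCES

Without isotropy there is a new obstruction. Call $d\neq0$ an *inert direction* of $r$ if $r(z+td)=r(z)$ for all $z$ and $t$. Noise along such a direction can be moved through the layer.

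**Proposition 6.** *Suppose that a network has rich contexts and that one of its residuals has an inert direction. Then there is an inequivalent network with the same maps and the same conditional law.*

Say that $r$ *settles* at $\theta\ne0$ if $r(z)$ has a finite limit $r^\infty(\theta)$ as $|z|\to\infty$ and $z/|z|\to\theta/|\theta|$. A network is *directional* if each residual settles at every $\theta\ne0$. Such residuals are bounded, by compactness of the sphere.

Examples include all residuals that vanish at infinity. They also include all RMS-normalized blocks [21],

$$r(z)=\phi\Big(z\big/\sqrt{\epsilon+|z|^2}\Big),\qquad \epsilon>0,$$

with $\phi$ continuous. Here $\phi$ may be a ReLU network of any size and with any weights.

**Theorem 7.** *Two reduced directional networks with rich contexts have the same conditional law if and only if they are equivalent. No restriction is placed on the $A_l$ or the $\Sigma_l$.*

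Appendix D proves both statements. The idea is that a distant input and a distant output confine the hidden states to a neighbourhood of a known path. We aim this path so that one chosen layer is evaluated near the origin, and all the others where they act as translations. The chosen layer then leaves a mark on the likelihood ratio, and the location of the mark gives the covariance accumulated before it.

Residuals such as $V\tanh(Wz+b)$ do not settle in every direction. Our last result covers them, and allows a much larger class of competing networks.

Say that $r$ *saturates* if it is bounded and settles at almost every $\theta$. Say that it *has a corner* if, for some $\xi\in\mathbb R^D$ and $\eta>0$, there are $D$ linearly independent linear functionals that are bounded above on

$$E=\{z:\ \xi\cdot r(z)>\sup(\xi\cdot r)-\eta\}. \tag{6}$$

**Theorem 8.** *Let $\mathcal N$ be a network whose residuals saturate and have corners. Let $\tilde{\mathcal N}$ be any network whose residuals have no inert directions. If both have rich contexts and they have the same conditional law, then they are equivalent.*

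Appendix E gives the proof. It also verifies the hypothesis for $V\tanh(Wz+b)$, for every $W$ of rank $D$, every $b$, and almost every $V$.

## 4 RELATED WORK

### 4.1 MODELS WITH ONE STOCHASTIC LAYER

Auxiliary variables [11, 13], second views [7], and mixture priors with piecewise affine decoders [14] can identify the variable that enters the decoder. Xi and Bloem-Reddy [20] treat general measurable injective decoders. The case $L=1$ of our results is essentially contained in [13, 20].

Noise added after the decoder is allowed in [13] when its law is known, and in [8] when it is unknown and the observations are dependent. Tolle et al. [19] identify nonlinear latent dynamics with Gaussian transitions, where each state emits an observation. In our setting only the last state is seen, and noise is interleaved with unknown maps.

### 4.2 LATENT HIERARCHIES AND CASCADES

Kong et al. [15] identify nonlinear hierarchies up to invertible maps of each variable, under the conditions recalled in Section 1. Their graphs are more varied than ours but exclude chains. Feldman and Gu [4] identify deep models with binary latent layers.

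Cai et al. [1] introduced cascades of additive noise models, which were studied further in [16]. Those papers concern the causal direction between the endpoints, and do not establish uniqueness of the hidden mechanisms. Hidden steps of a subsampled linear time series can be identified when the noise is non-Gaussian [6]. Here the noise is Gaussian and the mechanism may change at every step.

### 4.3 RECOVERING DETERMINISTIC NETWORKS

Fefferman [3] and Rolnick and Kording [18] recover deterministic networks from their input–output maps, under nondegeneracy conditions. They use the singularities of a known activation function. With nonparametric layers no such structure is available, and it is the noise that marks where one layer ends.

### 4.4 RELATED TECHNIQUES

Privacy amplification by iteration [5] bounds the Rényi divergence of noisy contractive iterations by that of a Gaussian random walk. Equation 5 shows that the random walk value is asymptotically exact at high order for layers of the form 4, contractive or not. The probing argument behind Theorems 7 and 8 is analogous to the high-velocity method of inverse scattering [2]. Lemma 9 is a discrete form of Girsanov's formula, and Lemma 10 collects standard facts.

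## 5 DISCUSSION AND CONCLUSION

We have classified the observationally indistinguishable networks in the isotropic and directional classes. In both, the reduced depth is a property of the conditional law. So is the joint law of all hidden variables, up to an affine map of each. Additive Gaussian noise thus removes the freedom to insert a nonlinear change of coordinates between layers.

The results have limits. The layers have equal width, the noise does not depend on the state, and Equation 4 excludes residuals of linear growth, such as most unnormalized ReLU blocks. The statements concern exact distributions. Their proofs use tails and Gaussian deconvolution, and they give no sample complexity bound.

For arbitrary covariances together with arbitrary sublinear residuals, we have not obtained a full classification. Proposition 6 shows that inert directions must be excluded. We do not know whether this is enough for oscillating residuals.

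# APPENDIX

## A LIKELIHOOD RATIOS IN THE TAILS

All networks below are put in normal form. Under an equivalence, a residual becomes $B_{l+1}r_l\circ T_l^{-1}$ plus a constant. It follows that every property defined in Section 3, other than normal form itself, is preserved by equivalence.

Replace $e(x)$ in Equation 1 by an arbitrary $w\in\mathbb R^D$. Let $P_w$ be the resulting law of $y$, and $p(v\mid w)$ the density of $z_L$ at $v$. This density is positive, bounded and jointly continuous.

An injective Borel map between standard Borel spaces sends Borel sets to Borel sets [12, Section 15.A]. Hence $g$ has a Borel inverse on its image, and

$$\frac{dP_w}{dP_{w'}}(g(v))=\frac{p(v\mid w)}{p(v\mid w')}. \tag{7}$$

Let $\gamma_\Sigma$ denote the density of $N(0,\Sigma)$, and put

$$Q(v,w)=\log p(v\mid w)-\log\gamma_S(v-w).$$

Define the Gaussian bridge $\beta=(\beta_1,\dots,\beta_L)$ by

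$$\beta_l=\sum_{j\le l}n_j-S_lS^{-1}\sum_{j\le L}n_j.$$

**Lemma 9.** *Put $\zeta=S^{-1}(v-w)$ and $u_l=w+S_l\zeta+\beta_l$. Then*

$$e^{Q(v,w)}=\mathbb E\exp\sum_{l=1}^{L-1}\Big[r_l(u_l)\cdot\big(\zeta+\Sigma_{l+1}^{-1}(\beta_{l+1}-\beta_l)\big)-\tfrac12|r_l(u_l)|^2_{\Sigma_{l+1}}\Big]. \tag{8}$$

*Moreover, for each $\epsilon>0$ there is $C_\epsilon$ such that, for all $v,w$,*

$$|Q(v,w)|\le\epsilon(|v|^2+|w|^2)+C_\epsilon. \tag{9}$$

*Proof.* The joint density of $(z_1,\dots,z_L)$ is that of the random walk $w+\sum_{j\le l}n_j$, multiplied by

$$\exp\sum_{l<L}\Big[r_l(z_l)\cdot\Sigma_{l+1}^{-1}(z_{l+1}-z_l)-\tfrac12|r_l(z_l)|^2_{\Sigma_{l+1}}\Big].$$

The walk conditioned to end at $v$ has the law of $(u_l)_l$. Its increments are $u_{l+1}-u_l=\Sigma_{l+1}\zeta+\beta_{l+1}-\beta_l$. This gives Equation 8.

For each $\delta>0$ we have $|r_l(z)|\le\delta|z|+C_\delta$. So for each $\epsilon>0$, the exponent in Equation 8 is at most $\epsilon(|v|^2+|w|^2+|\beta|^2)+C'_\epsilon$ in absolute value. For small $\epsilon$, both expectations $\mathbb Ee^{\pm\epsilon|\beta|^2}$ are finite and positive. This gives Equation 9. ∎

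For $\Lambda\succeq0$ and a bounded Borel function $G$, write $H_\Lambda G(z)=\mathbb E\,G(z+\Lambda^{1/2}N)$, with $N$ standard normal.

**Lemma 10.**

*(i) If $\Lambda\succ0$, then $H_\Lambda G$ is real-analytic, and it vanishes identically only if $G=0$ a.e.*

*(ii) If $G\ge0$ and $H_\Lambda G>0$, then for each $z$ the function $a\mapsto\log H_\Lambda G(z+\Lambda^{1/2}a)+\frac12|a|^2$ is convex.*

*Proof.* We have

$$H_\Lambda G(z+\Lambda^{1/2}a)=e^{-|a|^2/2}\,\mathbb E\big[e^{a\cdot N}G(z+\Lambda^{1/2}N)\big].$$

The expectation is an entire function of $a$. At imaginary $a$ it is the Fourier transform of an integrable function, which gives (i). Hölder's inequality gives (ii). ∎

If $L\ge2$, define the *remainder* $\mathcal N'$ of $\mathcal N$ as follows. It has context set $\mathbb R^D$, encoder $f_1$, layers $f_2,\dots,f_{L-1}$, covariances $\Sigma_2,\dots,\Sigma_L$ and decoder $g$. We denote its laws, densities and total covariance by $P'_w$, $p'$ and $S'$.

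For a Borel set $F$ of outputs,

$$P_w(F)=H_{\Sigma_1}G_F(w),\qquad G_F(z)=\begin{cases}1_F(g(z)),&L=1,\\ P'_{f_1(z)}(F),&L\ge2.\end{cases} \tag{10}$$

By Lemma 10, $w\mapsto P_w(F)$ is analytic. Applying this to $\mathcal N'$ shows that $G_F$ is continuous when $L\ge2$.

**Lemma 11.** *For fixed $w,w'$, as $|v|\to\infty$,*

$$\log\frac{p(v\mid w)}{p(v\mid w')}=(w-w')\cdot S^{-1}v+o(|v|).$$

*Proof.* We must show that $Q(v,w)-Q(v,w')=o(|v|)$. If $L=1$, then $Q=0$.

Otherwise, $p(v\mid\cdot)$ is $H_{\Sigma_1}$ applied to $z\mapsto p'(v\mid f_1(z))$. By Lemma 10(ii), there is a constant $C$, independent of $v$, such that $c_v(u)=Q(v,u)+C|u|^2$ is convex.

Fix $\delta>0$. On the ball $|u|\le\delta|v|$, Equation 9 gives $|c_v|\le C\delta^2|v|^2+o(|v|^2)$. A convex function bounded in absolute value by $M$ on a ball of radius $\rho$ is $4M/\rho$-Lipschitz on the concentric ball of radius $\rho/2$. Therefore

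$$\limsup_{|v|\to\infty}\frac{|Q(v,w)-Q(v,w')|}{|v|}\le4C\delta\,|w-w'|.$$

Let $\delta\to0$. ∎

## B PROOF OF THEOREM 2

Put $w=e(x)$, $w'=e(x')$ and $h=S^{-1}(w-w')$. By Equation 7,

$$(\alpha-1)\mathsf D_\alpha(P_w\|P_{w'})=\log\int e^{\psi_\alpha(v)}dv,\qquad \psi_\alpha(v)=\alpha\log\frac{p(v\mid w)}{p(v\mid w')}+\log p(v\mid w').$$

Fix $0<\epsilon<\frac12$. Lemma 11, Equation 9 and continuity give, for all $v$ and all $\alpha>1$,

$$\begin{aligned}\Big|\psi_\alpha(v)-\alpha h\cdot v+\tfrac12|v|_S^2\Big|&\le\epsilon\alpha|v|_S+\tfrac\epsilon2|v|_S^2+C_\epsilon\alpha\\&\le\epsilon|v|_S^2+\tfrac\epsilon2\alpha^2+C_\epsilon\alpha.\end{aligned}$$

Evaluating the two resulting Gaussian integrals, we obtain

$$\frac{|w-w'|_S^2}{1+2\epsilon}-\epsilon-o(1)\ \le\ \frac2{\alpha^2}\log\int e^{\psi_\alpha}\ \le\ \frac{|w-w'|_S^2}{1-2\epsilon}+\epsilon+o(1).$$

Letting $\alpha\to\infty$ and then $\epsilon\to0$ proves Equation 5.

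For two networks with the same conditional law, it follows that $|e(x)-e(x')|_S=|\tilde e(x)-\tilde e(x')|_{\tilde S}$ for all $x,x'$. Fix a context $x_0$. By polarization, the vectors $e(x)-e(x_0)$ and the vectors $\tilde e(x)-\tilde e(x_0)$ have the same pairwise inner products. Both families span their spaces, so they are related by a bijective linear isometry $B$. Hence $D=\tilde D$, $\tilde e=Be+b$ and $B^\top\tilde S^{-1}B=S^{-1}$. ∎

## C PROOF OF THEOREM 3

Call two networks in normal form *aligned* if $D=\tilde D$, $S=\tilde S$, and $P_w=\tilde P_w$ for all $w\in\mathbb R^D$. The first lemma shows that noise can cross a layer only along inert directions.

**Lemma 12.** *Suppose that two networks are aligned and that $\Lambda=\tilde\Sigma_1-\Sigma_1$ is positive semidefinite and nonzero. Then $L\ge2$, and every nonzero vector in the range of $\Lambda$ is an inert direction of $r_1$.*

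*Proof.* If $L=1$, then $\Lambda=\tilde\Sigma_1-S\preceq0$, which is impossible. So $L\ge2$.

Equation 10 gives $H_{\Sigma_1}G_F=H_{\Sigma_1}H_\Lambda\tilde G_F$. By Lemma 10(i), $G_F=H_\Lambda\tilde G_F$ a.e. The left side is continuous. So is the right side: either $\tilde L\ge2$ and $\tilde G_F$ is continuous, or $\tilde L=1$ and $\Lambda=S-\Sigma_1\succ0$. The equality therefore holds everywhere.

Take $F=g(U)$, where $U$ is a ball centred at $v$. Then $G_F(z)=\int_Up'(t\mid f_1(z))\,dt>0$. Apply Lemma 10(ii), subtract the logarithm of the volume of $U$, and shrink $U$ to $v$. For every $z$ and $v$, we find that

$$a\mapsto\log p'\big(v\mid f_1(z+\Lambda^{1/2}a)\big)+\tfrac12|a|^2$$

is convex.

Now fix $\xi\ne0$ and set $v=RS'\xi$. Subtract $\log p'(v\mid0)$, divide by $R$, and let $R\to\infty$. By Lemma 11 for $\mathcal N'$, the pointwise limit is $\xi\cdot f_1(z+\Lambda^{1/2}a)$. This function of $a$ is convex for both $\xi$ and $-\xi$, and hence is affine.

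Thus $r_1$ is affine on every line whose direction lies in the range of $\Lambda$. Since $r_1$ is sublinear, it is constant on those lines. ∎

The second lemma reduces identifiability to the first covariance.

**Lemma 13.** *Let $\mathcal C$ and $\tilde{\mathcal C}$ be classes of networks, each closed under equivalence and under taking remainders. Suppose that $\Sigma_1=\tilde\Sigma_1$ for every aligned pair in $\mathcal C\times\tilde{\mathcal C}$. Then any $\mathcal N\in\mathcal C$ and $\tilde{\mathcal N}\in\tilde{\mathcal C}$ with rich contexts and the same conditional law are equivalent.*

*Proof.* We use induction on $L$.

*Alignment.* A rich encoder range lies in no hyperplane, so Theorem 2 applies. Transform every hidden variable of $\tilde{\mathcal N}$ by $z\mapsto B^{-1}(z-b)$. This preserves normal form and makes $\tilde e=e$ and $\tilde S=S$.

For each $F$, the analytic function $w\mapsto P_w(F)-\tilde P_w(F)$ vanishes on $e(\mathcal X)$, and hence everywhere. The networks are now aligned, so $\Sigma_1=\tilde\Sigma_1$. By Lemma 10(i), $G_F=\tilde G_F$ a.e. for every $F$.

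*Depth one.* We have $L=1$ exactly when $\Sigma_1=S$. Thus $L=1$ if and only if $\tilde L=1$. In that case, letting $F$ run through a countable family that separates points gives $g=\tilde g$ a.e., and the networks are equivalent.

*Greater depth.* Otherwise $G_F$ and $\tilde G_F$ are continuous, and so they agree everywhere. This says that the two remainders have the same conditional law.

Their encoders $f_1$ and $\tilde f_1$ are onto. Indeed, for any $u$, the map $z\mapsto u-r_1(z)$ sends a large closed ball into itself. By Brouwer's theorem it has a fixed point, which solves $f_1(z)=u$. The remainders therefore have rich contexts.

By induction, they are equivalent through maps $T_2,\dots,T_L$, with $\tilde f_1=T_2\circ f_1$. Adding $T_1=\mathrm{id}$ gives an equivalence of the two aligned networks. ∎

*Proof of Theorem 3.* Equivalent networks have the same conditional law. For the converse, apply Lemma 13 with both classes equal to the reduced isotropic networks.

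For an aligned pair, $\Sigma_1=tS$ and $\tilde\Sigma_1=\tilde tS$ for some scalars $t,\tilde t$. If $t<\tilde t$, Lemma 12 shows that $L\ge2$ and that $r_1$ is constant. Then $f_1$ is affine, which is excluded. By symmetry, $t=\tilde t$. ∎

## D PROOF OF PROPOSITION 6 AND THEOREM 7

### D.1 PROOF OF PROPOSITION 6

If $d$ is inert for $r_l$, then $f_l(z+td)=f_l(z)+td$. For small $\epsilon>0$, replace $\Sigma_l$ by $\Sigma_l-\epsilon dd^\top$ and $\Sigma_{l+1}$ by $\Sigma_{l+1}+\epsilon dd^\top$. The conditional law is unchanged.

Suppose the two networks were equivalent. Their encoders coincide and have rich range, so $T_1=\mathrm{id}$. Comparing linear growth in $f_j\circ T_j=T_{j+1}\circ f_j$ gives $B_{j+1}=B_j$ for all $j$. Hence $B_l=I$, which contradicts the change in $\Sigma_l$. ∎

### D.2 ISOLATING A LAYER

In what follows, $R\to\infty$ through the integers.

**Lemma 14.** *Suppose that the residuals are bounded. Let $v_R,w_R$ satisfy*

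$$w_R=R\omega+o(R),\qquad \zeta_R:=S^{-1}(v_R-w_R)=R\xi+o(R).$$

*Let $I\subseteq\{1,\dots,L-1\}$ be a set of indices $l$ for which $\theta_l=\omega+S_l\xi$ is nonzero and $r_l$ settles at $\theta_l$. Then*

$$\frac{Q(v_R,w_R)}R=\sum_{l\in I}\xi\cdot r_l^\infty(\theta_l)+\frac1R\log\mathbb E\exp\Big(R\sum_{l\notin I}\xi\cdot r_l(w_R+S_l\zeta_R+\beta_l)\Big)+o(1).$$

*Proof.* The exponent in Equation 8 equals $R\sum_l\xi\cdot r_l(u_l)+o(R)+O(|\beta|)$, with bounds uniform in $\beta$.

On the event $|\beta|\le R^{3/4}$, the error is $o(R)$. On this event we also have $r_l(u_l)\to r_l^\infty(\theta_l)$ uniformly, for each $l\in I$.

The complementary event contributes at most

$$e^{CR}\,\mathbb E\big[e^{C|\beta|};\,|\beta|>R^{3/4}\big]\le e^{-cR^{3/2}}$$

for large $R$, with $c>0$. This bound applies both to the expectation in Equation 8 and to the one in the statement. Each expectation is at least $e^{-CR}$, so the contribution is negligible. ∎

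For $L\ge2$, define

$$M=I_D-\Sigma_1S^{-1},\qquad \Gamma=\operatorname{Cov}(\beta_1)=\Sigma_1-\Sigma_1S^{-1}\Sigma_1,$$

where $I_D$ is the identity matrix. Since $S\succ\Sigma_1$, both $M$ and $\Gamma$ are invertible.

Fix $\xi\ne0$ such that $r_l$ settles at $(S_l-\Sigma_1)\xi$ for $2\le l\le L-1$. These vectors are nonzero because $S_l\succ\Sigma_1$. We probe the network at

$$v_R=R(S-\Sigma_1)\xi+O(1),\qquad w_R(h)=-R\Sigma_1\xi+\sqrt R\,h. \tag{11}$$

Then $\zeta_R=R\xi-\sqrt RS^{-1}h+O(1)$. Also $w_R(h)+\Sigma_1\zeta_R=\sqrt RMh+k_R$, for a bounded deterministic sequence $k_R$. Lemma 14 gives

$$\frac{Q(v_R,w_R(h))}R=c_0+J_R(Mh)+o(1), \tag{12}$$

where $c_0$ does not depend on $h$, and

$$J_R(a)=\frac1R\log\mathbb E\exp\big(R\,\xi\cdot r_1(\sqrt R\,a+k_R+\beta_1)\big).$$

Put $m=\sup(\xi\cdot r_1)$. For every $a$,

$$J_R(a)\le m,\qquad \liminf_R J_R(a)\ge m-\tfrac12|a|_\Gamma^2. \tag{13}$$

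The first bound is immediate. For the second, choose a fixed ball on which $\xi\cdot r_1>m-\epsilon$. The variable $\sqrt Ra+k_R+\beta_1$ lies in that ball with probability at least $\exp(-\frac R2|a|^2_\Gamma-O(\sqrt R))$. Then let $\epsilon\to0$.

### D.3 PROOF OF THEOREM 7

By Lemma 13, it suffices to show that two aligned, reduced, directional networks have $\Sigma_1=\tilde\Sigma_1$.

*Step 1: matching the outputs.* With $P_0$-probability one, $y$ lies in the images of both decoders. Equation 7 gives two versions of each $dP_w/dP_0$, and they agree almost surely, simultaneously for all rational $w$. Use continuity in $w$ and positivity of $p(\cdot\mid0)$. We obtain a set $\mathcal V\subseteq\mathbb R^D$ of full Lebesgue measure such that each $v\in\mathcal V$ has a partner $\tilde v$ with

$$\frac{p(v\mid w)}{p(v\mid0)}=\frac{\tilde p(\tilde v\mid w)}{\tilde p(\tilde v\mid0)}\qquad\text{for all }w. \tag{14}$$

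Take logarithms and let $w$ run over the columns of $S$. By Lemma 11, the left sides form a vector $v+o(|v|)$. The right sides form a continuous function of $\tilde v$ that equals $\tilde v+o(|\tilde v|)$ at infinity. Hence $\tilde v=v+o(|v|)$ as $|v|\to\infty$ in $\mathcal V$.

Since $S=\tilde S$, Equation 14 also shows that

$$w\mapsto Q(v,w)-\tilde Q(\tilde v,w)\quad\text{is affine.} \tag{15}$$

*Step 2: choosing a probe.* We claim that if $L\ge2$, then $\Sigma_1=\tilde S_j$ for some $j\le\tilde L-1$. Suppose not.

The vectors $\xi$ for which $\xi\cdot r_1$ is constant form a proper subspace, because the network is reduced. The kernels of the matrices $\tilde S_j-\Sigma_1$, $j\le\tilde L-1$, are also proper subspaces. Choose $\xi$ outside all of them.

Fix any $\theta\ne0$. The number $\xi\cdot r_1^\infty(\theta)$ cannot equal both the supremum and the infimum of $\xi\cdot r_1$. After changing the sign of $\xi$ if necessary, we have

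$$\xi\cdot r_1^\infty(\theta)<m.$$

Take $v_R\in\mathcal V$ as in Equation 11, and put $h=M^{-1}\theta$.

*Step 3: the first network responds.* By Equation 13, $J_R(0)\to m$ and $J_R(-\theta)\le m$.

Since $r_1$ settles at $\theta$, there are $\rho,\eta>0$ such that, for large $R$,

$$|\beta_1|\le\rho\sqrt R\quad\Longrightarrow\quad\xi\cdot r_1(\sqrt R\,\theta+k_R+\beta_1)\le m-\eta.$$

The complementary event has probability at most $e^{-cR}$, for some $c>0$. Thus $\limsup J_R(\theta)\le m-\min(\eta,c)$. Equation 12 now gives

$$\limsup_R\frac{Q(v_R,w_R(h))+Q(v_R,w_R(-h))-2Q(v_R,w_R(0))}R<0. \tag{16}$$

*Step 4: the second network does not.* By Step 1, $\tilde v_R=R(S-\Sigma_1)\xi+o(R)$. Apply Lemma 14 to $\tilde{\mathcal N}$ with $\omega=-\Sigma_1\xi$. Every vector $(\tilde S_j-\Sigma_1)\xi$ with $j\le\tilde L-1$ is nonzero, so we may take $I=\{1,\dots,\tilde L-1\}$.

It follows that $\tilde Q(\tilde v_R,w_R(sh))/R$ has the same limit for $s=-1,0,1$. The second difference in Equation 16, formed with $\tilde Q$ and $\tilde v_R$, therefore tends to zero. By Equation 15 the two second differences are equal. This contradiction proves the claim.

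*Step 5: conclusion.* If $L\ge2$, the claim gives $\tilde L\ge2$ and $\Sigma_1=\tilde S_j\succeq\tilde\Sigma_1$. The same holds with the networks exchanged. So either both depths are at least two and $\Sigma_1=\tilde\Sigma_1$, or both equal one and $\Sigma_1=S=\tilde\Sigma_1$. ∎

## E PROOF OF THEOREM 8

Consider an aligned pair from the two classes in the theorem. We show that $\tilde\Sigma_1\preceq\Sigma_1$. Since $\tilde{\mathcal N}$ has no inert directions, Lemma 12 with the roles exchanged then gives equality, and Lemma 13 completes the proof.

If $L=1$, then $\tilde\Sigma_1\preceq S=\Sigma_1$. Assume $L\ge2$.

*A convexity constraint.* We have $P_w(F)=H_{\tilde\Sigma_1}\tilde G_F(w)$. Apply Lemma 10(ii) and shrink $F=g(U)$ as in Lemma 12. This shows that $\log p(v\mid w)+\frac12|w|^2_{\tilde\Sigma_1}$ is convex in $w$ for every $v$. Substituting Equation 11 and dropping affine terms, we find that

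$$h\mapsto\frac{Q(v_R,w_R(h))}R+\tfrac12|h|^2_{\tilde\Sigma_1}-\tfrac12|h|_S^2\quad\text{is convex.} \tag{17}$$

*Choice of $\xi$.* Let $\xi$ and $\eta$ define a corner of $r_1$. If $|\xi'-\xi|\sup|r_1|<\eta/4$, the set in Equation 6 for $(\xi',\eta/2)$ is contained in the set for $(\xi,\eta)$. So every nearby $\xi'$ also defines a corner.

The residuals saturate, and the matrices $S_l-\Sigma_1$ are invertible for $l\ge2$. We may therefore assume that $r_l$ settles at $(S_l-\Sigma_1)\xi$ for $2\le l\le L-1$. Equations 12 and 13 then apply.

*The limit of $J_R$.* Let $\mathcal K$ be the open cone of positive combinations of the $D$ functionals that are bounded above on $E$. Consider the nonempty open convex set

$$\mathcal O=\{a:\ \Gamma^{-1}a\in\mathcal K,\ \tfrac12|a|_\Gamma^2<\eta\}.$$

For $a\in\mathcal O$, the event $\sqrt Ra+k_R+\beta_1\in E$ implies

$$\Gamma^{-1}a\cdot\beta_1\le C-\sqrt R\,|a|^2_\Gamma.$$

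The left side is a centred Gaussian of variance $|a|_\Gamma^2$. The event thus has probability at most $\exp(-\frac R2|a|_\Gamma^2+O(\sqrt R))$. Off this event, $\xi\cdot r_1\le m-\eta$. Combined with the lower bound in Equation 13, this gives

$$J_R(a)\to m-\tfrac12|a|^2_\Gamma\qquad(a\in\mathcal O).$$

*Conclusion.* We have $M=\Sigma_1(\Sigma_1^{-1}-S^{-1})$ and $\Gamma=M\Sigma_1$. Hence $|Mh|_\Gamma^2=|h|^2_{\Sigma_1}-|h|^2_S$.

On the open convex set $M^{-1}\mathcal O$, the convex functions in Equation 17 therefore converge to

$$c_0+m+\tfrac12\,h\cdot(\tilde\Sigma_1^{-1}-\Sigma_1^{-1})h.$$

The limit is convex, so $\tilde\Sigma_1^{-1}\succeq\Sigma_1^{-1}$. This is the required inequality. ∎

**The tanh example.** Let $r(z)=V\tanh(Wz+b)$, where $W$ has rank $D$. This residual is bounded. It settles at every $\theta$ that is orthogonal to no nonzero row of $W$, and so it saturates.

Let $K$ be the closure of the range of $z\mapsto\tanh(Wz+b)$. The support function of this compact set is differentiable almost everywhere, so almost every linear functional has a unique maximizer on $K$. Suppose that the first row of $V$ is such a functional, with maximizer $\kappa$, and take $\xi=(1,0,\dots,0)$.

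By compactness, for small $\eta$, each coordinate of $\tanh(Wz+b)$ is within $\frac12$ of the corresponding coordinate of $\kappa$ for all $z\in E$. Hence $(Wz)_i$ is bounded above on $E$ when $\kappa_i\le0$, and $-(Wz)_i$ is bounded above on $E$ when $\kappa_i>0$. Choosing $D$ linearly independent rows of $W$ shows that $r$ has a corner.
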